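\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An elementary proof of power law decay\\ for fractional graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benzi, Bertaccini, Durastante and Simunec constructed the powers $L^\alpha$,
$0<\alpha<1$, of the Laplacian of a finite directed graph with nonnegative
weights. For undirected graphs, they proved that the entries of $L^\alpha$ and
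$\exp(-tL^\alpha)$ decay at least like $d^{-\alpha}$ in the graph distance $d$.
We give a short proof of this theorem, with a smaller constant, in which
Jackson's approximation theorem is replaced by the signs of the binomial
coefficients. The proof extends to finite directed graphs, with the largest
out-degree in place of half the spectral radius, and there the exponent $\alpha$
is optimal. For undirected graphs, one more identity gives Schweitzer's rate
$d^{-2\alpha}$. We also recover superdiffusion on the two infinite path graphs.

\medskip
\noindent\emph{Keywords}: nonlocal dynamics, matrix functions, power law decay,
directed networks, discrete subordination.

\noindent 2010 Math Subject Classification: 15A16, 05C50, 60J20.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the structure of a network can be read from the way a random walker
spreads over it. The walker associated with the graph Laplacian $L$ crosses one
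edge at a time. If $L$ is replaced by $L^\alpha$, with $0<\alpha<1$, distant
nodes can be reached in a single jump, and one wants to know how the probability
of a jump depends on its length.

Fractional dynamics on undirected networks were studied by Riascos and
Mateos~\cite{RM}; a related model is based on path Laplacians~\cite{EHHL}.
Benzi, Bertaccini, Durastante and Simunec~\cite{BBDS} defined $L^\alpha$ for
directed graphs, showed that it is a singular $M$-matrix, and proved the
following decay theorem~\cite[Corollary~3.1]{BBDS}. If the graph is finite and
undirected, $t>0$, and the nodes $i,j$ are at distance $d\ge2$, then
\begin{equation}\label{eq:BBDS}
\abs{(L^\alpha)_{ij}}\le c\,\delta^\alpha,\qquad
\abs{\exp(-tL^\alpha)_{ij}}\le c\,\bigl(1-e^{-t\delta^\alpha}\bigr)\le c\,t\,\delta^\alpha,
\qquad \delta=\frac{\rho(L)}{2(d-1)},
\end{equation}
where $c=1+\pi^2/2$ and $\rho(L)$ is the spectral radius.

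Two proofs of such bounds are known to us. The one in~\cite{BBDS}, followed also
in~\cite{BDDM}, rests on Jackson's theorem on polynomial approximation.
Schweitzer~\cite{Sch} inserts the Hochbruck--Lubich estimates for the matrix
exponential~\cite{HL} into the L\'evy--Khintchine integral, which he splits into
three parts. He obtains the rate $d^{-2\alpha}$, still the one quoted in the
recent paper~\cite{FM}. Both proofs need symmetry. The obstacles met on directed
graphs are described in~\cite[Section~3.2]{BBDS}, where a bound is indicated
only for Laplacians with a well conditioned basis of eigenvectors.

Our main goal is a proof of~\eqref{eq:BBDS} that needs neither approximation
theory nor estimates for the exponential. Write $L=s(I-P)$, where the powers of
$P$ have entries of modulus at most one. Off the diagonal, $-L^\alpha$ is a
combination of these powers with nonnegative coefficients, and the powers below
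the $d$th do not connect $i$ to $j$. The entry is therefore at most the tail of
a scalar series, and this tail is controlled by the value of the series at one
point. In Section~\ref{sec:series} we derive the series, which also gives the
construction of $L^\alpha$ for directed graphs. In Section~\ref{sec:decay} we
prove~\eqref{eq:BBDS}, and then obtain by the same argument Schweitzer's
exponent and a bound for all finite directed graphs. As a complement,
Section~\ref{sec:super} treats the superdiffusion theorems of~\cite{BBDS}.

The series itself is classical. It underlies the discrete subordination of
Bendikov and Saloff-Coste~\cite{BS} and Dungey~\cite{Dun}, and it is used
in~\cite[Lemma~3.1]{BBDS} and~\cite[Proposition~3.1]{BDDM} to find the signs of
the entries of $L^\alpha$. Bounding a tail by a generating function is also a
standard device in probability, and the identity behind the doubled exponent is
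Carne's~\cite{Car}. Our contribution is the observation that these tools
suffice for the decay theorem. To our knowledge, the general directed bound has
not been stated before.

\subsection{Notation and basic facts}

Until Section~\ref{sec:super}, $G$ is a graph on the nodes $1,\dots,n$, with no
loops, at least one edge, and weight matrix $W\ge0$. It is \emph{undirected} if
$W=W^T$. Its (out-degree) Laplacian and its largest out-degree are
\[
L=\operatorname{diag}(W\boldsymbol{1})-W,\qquad \Delta=\max_i L_{ii}>0 .
\]
For undirected graphs $L$ is symmetric positive semidefinite. We write $d(i,j)$
for the least number of edges in a directed walk from $i$ to $j$. Every nonzero
term of $(L^k)_{ij}$ comes from a walk with at most $k$ edges, so
\begin{equation}\label{eq:local}
q(L)_{ij}=0\qquad\text{for every polynomial $q$ of degree less than $d(i,j)$.}
\end{equation}

Functions of a matrix are defined through its Jordan form~\cite[Chapter~1]{Hig}.
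A block of size $m$ with eigenvalue $\mu$ uses the values
$f(\mu),\dots,f^{(m-1)}(\mu)$, and $f$ is \emph{defined on the spectrum} if all
these values exist. We take the principal branch of $x^\alpha$, with
$0^\alpha=0$. A \emph{singular $M$-matrix} is a matrix $\rho(B)I-B$ with $B$
entrywise nonnegative. A matrix is \emph{power bounded} if its powers form a
bounded set. Equivalently, each of its Jordan blocks either has its eigenvalue
in the open unit disc, or has size one and its eigenvalue on the unit circle.

\section{A series for the fractional Laplacian of a directed graph}\label{sec:series}

We treat the power and its exponential together. Fix $\alpha\in(0,1]$ and $t>0$,
and let $f$ be either of the functions
\begin{equation}\label{eq:f}
f(x)=x^\alpha,\qquad f(x)=1-\exp(-tx^\alpha).
\end{equation}

\begin{lemma}\label{lem:series}
For each $s>0$ there are numbers $c_k\ge0$, with $\sum_{k\ge1}c_k=f(s)$, such that
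\begin{equation}\label{eq:scalar}
f\bigl(s(1-z)\bigr)=\sum_{k\ge1}c_k\,(1-z^k),\qquad \abs z\le1 .
\end{equation}
If $A=s(I-P)$ with $P$ power bounded, then $f$ is defined on the spectrum of $A$ and
\begin{equation}\label{eq:matrix}
f(A)=\sum_{k\ge1}c_k\,(I-P^k).
\end{equation}
\end{lemma}

\begin{proof}
For $\abs z<1$ the binomial theorem gives
\[
-(1-z)^\alpha=-1+\sum_{k\ge1}a_kz^k,\qquad
a_k=\frac{\alpha(1-\alpha)\cdots(k-1-\alpha)}{k!}\ge0 .
\]
Hence $\exp(-ts^\alpha(1-z)^\alpha)=e^{-ts^\alpha}\exp(ts^\alpha\sum_k a_kz^k)$
has nonnegative Taylor coefficients. For both choices of $f$ we therefore have
$f(s)-f(s(1-z))=\sum_{k\ge1}c_kz^k$ with $c_k\ge0$. Letting $z\uparrow1$ shows
that $\sum_kc_k=f(s)$, and \eqref{eq:scalar} follows, by continuity when
$\abs z=1$.

Now check \eqref{eq:matrix} on each Jordan block of $P$. For a block of size one
it is \eqref{eq:scalar}. A larger block has its eigenvalue in the open disc,
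where \eqref{eq:scalar} can be differentiated term by term.
\end{proof}

The lemma yields the construction in~\cite[Theorems~2.5 and~2.7]{BBDS} without
passing through nonsingular matrices. For earlier results on powers of
$M$-matrices see~\cite{FS,Guo}, and for an integral approach to the signs of
$L^\alpha$ see~\cite{RMP}.

\begin{theorem}\label{thm:M}
Let $A$ be a singular $M$-matrix for which $0$ is a semisimple eigenvalue, and
let $\alpha\in(0,1]$. Then $A^\alpha$ is defined and is a singular $M$-matrix.
The Laplacian $L$ of $G$ satisfies these hypotheses, and
$L^\alpha\boldsymbol{1}=\boldsymbol{0}$.
\end{theorem}

\begin{proof}
Write $A=\rho(B)I-B=s(I-P)$, where $s=1+\rho(B)$ and $P=(I+B)/s\ge0$. The
eigenvalue $1$ of $P$ is semisimple and all the others lie in the open unit
disc, so $P$ is power bounded. By \eqref{eq:matrix}, $A^\alpha=s^\alpha I-C$
with $C=\sum_kc_kP^k\ge0$. The eigenvalues of $C$ are $\sum_kc_k\mu^k$, where
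$\mu$ is an eigenvalue of $P$. Thus $\rho(C)=\sum_kc_k=s^\alpha$.

For the Laplacian, $L=\Delta(I-P)$ with $P=I-L/\Delta$ row-stochastic. Such a
$P$ is power bounded, so its eigenvalue $1=\rho(P)$ is semisimple. Finally,
\eqref{eq:matrix} gives $L^\alpha\boldsymbol{1}=\boldsymbol{0}$.
\end{proof}

With this last $P$, all terms of \eqref{eq:matrix} have nonnegative diagonal,
and $c_1=\alpha\Delta^\alpha$. Keeping the first term only, we find
\begin{equation}\label{eq:diag}
(L^\alpha)_{ii}\ge\alpha\,\Delta^{\alpha-1}L_{ii}.
\end{equation}
So, if $L_{ii}>0$, the numbers $p_{ij}=-(L^\alpha)_{ij}/(L^\alpha)_{ii}$,
$j\ne i$, are nonnegative and sum to one. They are the transition probabilities
of the fractional random walk.

\section{Power law bounds for the entries}\label{sec:decay}

All our decay bounds come from one estimate. We keep $f$ as in \eqref{eq:f} and set
\[
\kappa=\frac{e}{e-1}<1.59 .
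\]

\begin{proposition}\label{prop:tail}
Let $L=s(I-P)$, with $s>0$ and $P$ power bounded, and let $J$ be a set of nodes
not containing $i$. If $N\ge1$ and
$\sum_{j\in J}\abs{(P^k)_{ij}}\le\min\{1,k/N\}$ for all $k\ge1$, then
\[
\sum_{j\in J}\abs{f(L)_{ij}}\le\kappa\,f(s/N).
\]
\end{proposition}

\begin{proof}
Let $z=1-1/N$. Since $1-e^{-y}$ is increasing and concave,
$\min\{1,k/N\}\le\kappa(1-e^{-k/N})\le\kappa(1-z^k)$. By \eqref{eq:matrix} and
\eqref{eq:scalar},
\[
\sum_{j\in J}\abs{f(L)_{ij}}\le\sum_{k\ge1}c_k\min\{1,k/N\}
\le\kappa\sum_{k\ge1}c_k(1-z^k)=\kappa\,f(s/N).\qedhere
\]
\end{proof}

If $d(i,j)=\infty$, then $f(L)_{ij}=0$ by \eqref{eq:local} and
\eqref{eq:matrix}, so this case needs no further discussion.

\subsection{Undirected networks}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be undirected, $\alpha\in(0,1]$, $t>0$ and $i\ne j$. With $d=d(i,j)$ and
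$\delta=\rho(L)/(2d)$,
\begin{equation}\label{eq:main}
\abs{(L^\alpha)_{ij}}\le\kappa\,\delta^\alpha,\qquad
\abs{\exp(-tL^\alpha)_{ij}}\le\kappa\,\bigl(1-e^{-t\delta^\alpha}\bigr)
\le\kappa\,t\,\delta^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Take $s=\rho(L)/2$. The symmetric matrix $P=I-L/s$ has its spectrum in $[-1,1]$,
so $\abs{(P^k)_{ij}}\le\|P^k\|_2\le1$. By \eqref{eq:local}, this entry is zero
for $k<d$. Apply Proposition~\ref{prop:tail} with $J=\{j\}$ and $N=d$ to the two
functions \eqref{eq:f}. The last inequality is $1-e^{-y}\le y$.
\end{proof}

Since $\kappa<1+\pi^2/2$ and $d>d-1$, this contains \eqref{eq:BBDS}. The proof
uses the form of $f$. It thus bypasses, and does not reprove, the auxiliary
estimate for arbitrary continuous functions in~\cite[Proposition~3.2]{BBDS}.

Symmetry allows a larger value of $N$, and this doubles the exponent.

\begin{theorem}\label{thm:double}
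Under the hypotheses of Theorem~\ref{thm:main}, the bounds \eqref{eq:main} hold
with $\delta=\rho(L)/(2d^2)$.
\end{theorem}

\begin{proof}
Let $S_k$ be a sum of $k$ independent uniform signs, and let $T_m$ be the
Chebyshev polynomial, $T_m(\cos\theta)=\cos m\theta$. From
$\cos^k\theta=\E\cos(S_k\theta)$ we get Carne's identity
$P^k=\E\,T_{\abs{S_k}}(P)$, with $P$ as in the previous proof. We have
$\|T_m(P)\|_2\le1$, and $T_m(P)_{ij}=0$ for $m<d$ by \eqref{eq:local}. Since
$\E S_k^2=k$,
\[
\abs{(P^k)_{ij}}\le\Pr(\abs{S_k}\ge d)\le\min\{1,k/d^2\}.
\]
Apply Proposition~\ref{prop:tail} with $N=d^2$.
\end{proof}

The exponent $2\alpha$ is due to Schweitzer~\cite[Theorem~3.3]{Sch}. His
constants depend on $\alpha$, and we do not claim to improve them for every
$\alpha$. The next statement contains~\cite[Corollary~3.2]{BBDS} and is deduced
in the same way.

\begin{corollary}
If $G$ is undirected, $i\ne j$ and $L_{ii}>0$, then
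\[
p_{ij}\le\kappa\,\frac{\rho(L)}{2^\alpha L_{ii}}\,d(i,j)^{-2\alpha}.
\]
\end{corollary}

\begin{proof}
On $[0,\rho(L)]$ we have $x^\alpha\ge\rho(L)^{\alpha-1}x$. Hence
$L^\alpha-\rho(L)^{\alpha-1}L$ is positive semidefinite, and
$(L^\alpha)_{ii}\ge\rho(L)^{\alpha-1}L_{ii}$. Now use Theorem~\ref{thm:double}.
\end{proof}

\subsection{Directed networks}

In Theorem~\ref{thm:main}, symmetry served only to bound the entries of $P^k$.
For a stochastic matrix such a bound is automatic, and it even holds for sums
along a row.

\begin{theorem}\label{thm:directed}
Let $G$ be directed or undirected, $\alpha\in(0,1]$ and $t>0$. For every node
$i$ and every integer $m\ge1$,
\[
\sum_{j:\,d(i,j)\ge m}\abs{(L^\alpha)_{ij}}\le\kappa\Bigl(\frac\Delta m\Bigr)^{\alpha},
\qquad
\sum_{j:\,d(i,j)\ge m}\abs{\exp(-tL^\alpha)_{ij}}
\le\kappa\,\bigl(1-e^{-t(\Delta/m)^\alpha}\bigr).
\]
In particular, \eqref{eq:main} holds for $i\ne j$ with $\delta=\Delta/d(i,j)$.
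\end{theorem}

\begin{proof}
Take $s=\Delta$ and $J=\{j:d(i,j)\ge m\}$. As $P=I-L/\Delta$ is row-stochastic,
$\sum_{j\in J}\abs{(P^k)_{ij}}\le1$. By \eqref{eq:local}, this sum is zero for
$k<m$. Apply Proposition~\ref{prop:tail} with $N=m$.
\end{proof}

Neither diagonalizability nor strong connectivity is needed. By \eqref{eq:diag},
a fractional walker at a node with $L_{ii}>0$ jumps to distance $m$ or more with
probability at most $\kappa\Delta\,m^{-\alpha}/(\alpha L_{ii})$.

\begin{example}
For $\alpha\in(0,1)$, the exponent in Theorem~\ref{thm:directed} cannot be
increased, even for a single entry of $L^\alpha$. Consider the path
$1\to2\to\dots\to n$ with unit weights, so that $\Delta=1$, and let $d=n-1$. The
last node is absorbing, so $(P^k)_{1n}$ equals $1$ for $k\ge d$ and $0$
otherwise. Hence $\abs{(L^\alpha)_{1n}}=\sum_{k\ge d}a_k$. This is the
coefficient of $z^{d-1}$ in $\sum_ka_k(1-z^k)/(1-z)=(1-z)^{\alpha-1}$, that is,
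\[
\abs{(L^\alpha)_{1n}}=\frac{\Gamma(d-\alpha)}{\Gamma(1-\alpha)\,\Gamma(d)}
\sim\frac{d^{-\alpha}}{\Gamma(1-\alpha)},\qquad d\to\infty .
\]
\end{example}

\section{Superdiffusion on infinite paths}\label{sec:super}

This section is not needed for the decay theorem. Let $\alpha\in(0,1)$, and let
$u(t)$ solve $u'=-L^\alpha u$ in $\ell^2(\Z)$ with $u(0)_k=\delta_{0k}$. As
in~\cite[Section~4]{BBDS}, we take $(Lu)_k=2u_k-u_{k-1}-u_{k+1}$ on the
undirected path and $(Lu)_k=u_k-u_{k-1}$ on the directed one. Under the Fourier
transform, $L$ is multiplication by $\lambda(x)=2(1-\cos x)$ or
$\lambda(x)=1-e^{ix}$, respectively, and $L^\alpha$ is multiplication by
$\lambda(x)^\alpha$. Therefore
\begin{equation}\label{eq:cf}
\sum_{k\in\Z}u(t)_k\,e^{ikx}=\exp\bigl(-t\lambda(x)^\alpha\bigr).
\end{equation}
By \eqref{eq:scalar}, the right-hand side is a convex combination of nonnegative
integer powers of $\cos x$, or of $e^{ix}$. So $u(t)$ is a probability
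distribution.

\subsection{Mean square displacement}

In~\cite{BBDS}, the bound $\mathrm{MSD}\ge\tilde c\,t^{1/\alpha}$ for
$\mathrm{MSD}=\sum_kk^2u(t)_k$ is derived from a limit theorem. It is enough to
evaluate \eqref{eq:cf} at one point. As the MSD is in fact infinite, we prove
the bound for a truncated moment.

\begin{theorem}
On the undirected path, for $\alpha\in(0,1)$ and $t\ge1$,
\[
\mathrm{MSD}\ge\sum_{k\in\Z}\min\{k^2,t^{1/\alpha}\}\,u(t)_k\ge\frac{t^{1/\alpha}}{2\kappa}.
\]
Moreover, $\mathrm{MSD}=\infty$ for every $t>0$.
\end{theorem}

\begin{proof}
Let $R\ge1$ and $x=2/R$. Then $\min\{k^2,R^2\}\ge\frac12R^2(1-\cos kx)$ and
$\lambda(x)=4\sin^2(1/R)\ge R^{-2}$. By \eqref{eq:cf},
\[
\sum_{k\in\Z}\min\{k^2,R^2\}\,u(t)_k\ge\tfrac12R^2\bigl(1-\exp(-tR^{-2\alpha})\bigr).
\]
Take $R^2=t^{1/\alpha}$ for the first claim, and let $R\to\infty$ for the second.
\end{proof}

\subsection{Width of the profile}

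For completeness we include the width asymptotics of~\cite{BBDS}. Here we claim
no new method: we follow the Fourier argument of~\cite{EHHL,BBDS}, for both
paths at once, and add a justification for passing to the limit in the width.
Extend $u(t)$ to real indices by
\[
u(t)_z=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-izx}e^{-t\lambda(x)^\alpha}\dd x .
\]
Its full width at half maximum (FWHM) is the greatest length of an interval on
which $u(t)_z\ge\frac12\max_wu(t)_w$.

Set $\gamma=2\alpha$, $\psi(y)=\abs y^{2\alpha}$ on the undirected path, and
$\gamma=\alpha$, $\psi(y)=(-iy)^\alpha$ on the directed one. Let $F$ be the
stable density with characteristic function $e^{-\psi}$. It is continuous and
vanishes at infinity. We use two published facts: $F$ is unimodal~\cite{Yam},
and it is real analytic on $(-\infty,0)$ and on $(0,\infty)$, by the series
expansions in~\cite[Section~XVII.6]{Fel}. In particular, $F$ cannot equal a
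positive constant on an interval. So it takes the value $\frac12\max F$ at
exactly two points $\xi_-<\xi_+$, is larger between them, and is smaller outside.

\begin{theorem}
Let $\alpha\in(0,1)$ and $r=t^{1/\gamma}$. On either path, as $t\to\infty$,
$r\,u(t)_{r\xi}\to F(\xi)$ uniformly in $\xi\in\R$, and
$\mathrm{FWHM}\sim(\xi_+-\xi_-)\,r$. Thus $\mathrm{FWHM}^2$ is asymptotic to a
positive multiple of $t^{1/\alpha}$ on the undirected path, and of
$t^{2/\alpha}$ on the directed one.
\end{theorem}

\begin{proof}
The substitution $x=y/r$ gives
\[
F_t(\xi):=r\,u(t)_{r\xi}
=\frac1{2\pi}\int_{-\pi r}^{\pi r}e^{-i\xi y}e^{-t\lambda(y/r)^\alpha}\dd y,
\]
and $t\lambda(y/r)^\alpha\to\psi(y)$ for each $y$. For $\abs x\le\pi$ we have
$\operatorname{Re}\lambda(x)\ge0$ and
$\abs{\lambda(x)}^\alpha=\abs{2\sin(x/2)}^\gamma\ge\abs{2x/\pi}^\gamma$. So the
integrand has modulus at most $\exp(-\cos(\pi\alpha/2)\abs{2y/\pi}^\gamma)$. By
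dominated convergence, $F_t\to F$ uniformly.

For small $\varepsilon>0$, the function $F-\frac12\max F$ is bounded below by a
positive constant on $[\xi_-+\varepsilon,\xi_+-\varepsilon]$, and above by a
negative constant outside $[\xi_--\varepsilon,\xi_++\varepsilon]$. For large
$t$, the set where $F_t\ge\frac12\max F_t$ therefore contains the first interval
and lies in the second. Hence $\mathrm{FWHM}/r\to\xi_+-\xi_-$.
\end{proof}

\section{Conclusions}

The power law decay of $L^\alpha$ and $\exp(-tL^\alpha)$ on a finite graph
follows from the series that determines the signs of their entries. The graph
enters only through a bound $\min\{1,k/N\}$ on the entries of $P^k$. The choice
$N=d$ gives the theorem of~\cite{BBDS} and its extension to directed graphs,
where the exponent is optimal. For undirected graphs the choice $N=d^2$ is
available, and it gives the exponent of~\cite{Sch}. We have not addressed the
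optimal exponent in the undirected case.

\end{document}
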